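# Half-integer vertices do not attain the integrality gap of the bi-directed cut formulation of the Steiner Tree Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

For the Traveling Salesman Problem, half-integer vertices are conjectured to realize the largest integrality gap. By analogy, Bernardelli, Vercesi, Gualandi, Mastrolilli, and Gambardella searched among half-integer vertices for large gaps of the bi-directed cut (BCR) formulation of the Steiner Tree Problem. We prove that the analogy fails, even in the limit. Every half-integer point of the BCR polytope can be rounded within a factor $4-4\ln 2<1.2275$, whereas the integrality gap of BCR exceeds $1.2276$. On quasi-bipartite supports, the worst ratio of a half-integer point is exactly $9/8$. We also give a gluing operation that turns small vertices into vertices with a larger gap. It yields pure half-integer vertices with gap tending to $8/7$ and pure one-quarter vertices with gap tending to $36/31$. The latter raise the lower bound for the hypergraphic relaxation from $8/7$ to $36/31$.

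## 1 Introduction

An instance $G$ of the Steiner Tree Problem (STP) is a graph $(V,E)$ on $n$ nodes, with costs $c\ge 0$ and a set $T\subseteq V$ of *terminals*. The remaining nodes are *Steiner nodes*. We write $\mathrm{STP}(G)$ for the least cost of a tree containing $T$.

The bi-directed cut formulation fixes a root $r\in T$ and replaces every edge by two opposite arcs. Its polytope $P_{BCR}$ consists of the vectors $x\ge0$ with $x_{ij}+x_{ji}\le 1$ on every edge and

$$x(\delta^-(W))\ge 1\qquad\text{for all } W\subseteq V\setminus\{r\} \text{ with } W\cap T\neq\emptyset. \tag{1}$$

Let $\mathrm{opt}_{BCR}(G)$ be the minimum of $c^\top x$ over $P_{BCR}$. Dropping the constraints $x_{ij}+x_{ji}\le1$ does not change this value [GM93]. The integrality gap is

$$\alpha:=\sup_G \frac{\mathrm{STP}(G)}{\mathrm{opt}_{BCR}(G)}.$$

Skutella's graph shows $\alpha\ge 8/7$ [KPT11]. This was improved to $36/31$ in [BGRS13] and to $6/5$ in [Vic20]. The first upper bound below 2 appeared in [BGT24], and [PT26] proves $\alpha\le1.898$. For the stronger hypergraphic relaxation, recalled in Section 2, the gap is at most $\ln 4$ [GORZ12], and the best lower bound we know of is still Skutella's $8/7$. A different linear program recently gave a $1.288$-approximation algorithm [LZZZ26].

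Bernardelli et al. [BVG+24] study $\alpha$ one vertex at a time, as was done for the Traveling Salesman Problem (TSP) in [BB08]. They work with the Complete Metric polytope $P_{CM}$. Besides (1), it requires inflow 0 at the root, inflow at most 1 elsewhere, and outflow at least twice the inflow at Steiner nodes. Since complete enumeration is out of reach, they concentrate on *pure half-integer* (PHI) vertices, with entries in $\{0,\frac12\}$. Their motivation is the conjecture that half-integer vertices are the worst ones for the TSP [BB08, SWvZ14]. They reach a gap of $10/9$, conjecture that this is the maximum for $n\le 10$, and ask whether *pure one-quarter* (POQ) vertices give new lower bounds in higher dimension.

How far can such a search go? Call $x$ *half-integer* if $2x$ is integer, and define

$$\alpha_{1/2}:=\sup\left\{\frac{\mathrm{STP}(G)}{c^\top x}\;:\; G \text{ an instance},\ x\ge 0 \text{ half-integer satisfying (1)},\ c^\top x>0\right\}.$$

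This number bounds the gap of every half-integer vertex of $P_{BCR}$ or $P_{CM}$, for every $n$. The closest rounding results concern the more general Steiner Forest version of BCR, where half-integer points lose at most $16/9$ [BGT25], later improved to $8/5$ [Ali26].

**Main Contributions.** Our main result is that the half-integrality conjecture is false for BCR.

**Theorem 1.** $\ \dfrac87\ \le\ \alpha_{1/2}\ \le\ 4-4\ln2\ <\ 1.2276\ <\ \alpha.$

It follows from three results.

1. Theorem 2 rounds every half-integer point within $4-4\ln 2=1.22741\ldots$. On quasi-bipartite supports the factor is $9/8$, which is tight.
2. Theorem 3 constructs PHI vertices with gap tending to $8/7$ and POQ vertices with gap tending to $36/31$. They are feasible for the hypergraphic relaxation, whose gap is therefore at least $36/31$. The same theorem gives a vertex with $n=9$ and gap $9/8$, so the conjecture of [BVG+24] for $n\le10$ is false.
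3. Theorem 4 proves $\alpha>1.2276$. The bound $6/5$ would not suffice for the separation.

**Outline.** Section 2 decomposes half-integer points into full components, and Section 3 rounds them. Section 4 presents the gluing operation. Section 5, which is independent of the others, proves the lower bound on $\alpha$. Section 6 lists open questions.

## 2 Structure of half-integer points

Digraphs may have parallel arcs. We write $\lambda(v)$ for the largest number of arc-disjoint paths from $r$ to $v$, and $\varrho(W)$ for the number of arcs entering $W$.

**Definition 1 ($m$-branching digraph).** A digraph is *$m$-branching* if:

- no arc enters the root;
- every other terminal $v$ has indegree $m$ and $\lambda(v)=m$;
- every Steiner node is reachable from the root, has indegree 1, and has positive outdegree.

The next lemma is a case of a theorem of Lovász [Lov73]. We include the short proof.

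**Lemma 1.** *Let $x\ge0$ be half-integer and satisfy (1). The digraph with $2x_a$ copies of each arc $a$ contains a subdigraph that is 2-branching for some terminal set $T'\supseteq T$.*

*Proof.* Put $\ell(v)=\min\{2,\lambda(v)\}$ for $v\ne r$, and delete arcs as long as no value of $\ell$ changes. Then no arc enters $r$. We claim that every $v\neq r$ has indegree $\ell(v)$.

Take $\ell(v)$ arc-disjoint paths from $r$ to $v$, and suppose that a further arc $a$ enters $v$. Since $a$ cannot be deleted, it enters a set $W\not\ni r$ with $\varrho(W)=\ell(w)$ for some $w\in W$. The paths also enter $W$, so $\ell(v)<\ell(w)\le2$. Hence $\ell(v)=\lambda(v)$, and some set $Z\not\ni r$ containing $v$ has $\varrho(Z)=\ell(v)$. By submodularity,

$$\varrho(W\cap Z)\le \varrho(W)+\varrho(Z)-\varrho(W\cup Z)\le \ell(v).$$

But $W\cap Z$ is entered by $a$ and by the $\ell(v)$ paths, a contradiction.

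Now set $T'=\{r\}\cup\{v:\ell(v)=2\}$. Delete the unreachable nodes, and then repeatedly delete nodes outside $T'$ that have no outgoing arc. ∎

**Observation 1.** Enlarging $T$ cannot decrease $\mathrm{STP}(G)$. Thus requiring indegree one at the Steiner nodes, as the PHI heuristic of [BVG+24] does, leaves $\alpha_{1/2}$ unchanged.

A *component* is a tree with at least one edge whose leaves are terminals and whose inner nodes are Steiner nodes. Let $T(C)$ be the terminal set of a component $C$. The *hypergraphic relaxation* minimizes $\sum_C c(C)z_C$ over $z\ge0$ subject to

$$\sum_C z_C\,(|T(C)\cap S|-1)^+\le |S|-1\quad(\emptyset\ne S\subseteq T),\qquad\text{with equality for } S=T. \tag{2}$$

**Definition 2 ($m$-system).** An *$m$-system* is a family of components, sharing no edge and no Steiner node, that satisfies (2) when each member has weight $1/m$.

In [GORZ12] this is called a feasible blowup graph.

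**Lemma 2.** *The arcs of an $m$-branching digraph can be partitioned into the components of an $m$-system.*

*Proof.* Start from an arc leaving a terminal, and follow all arcs forward until terminals are reached. Steiner nodes are reachable and have indegree 1, so this partitions the arcs. Each part $C$ has one *source* terminal and one or more arcs ending at terminals.

For $S\subseteq T$, let $s_C$ be the number of arcs of $C$ ending in $S$. Then $(|T(C)\cap S|-1)^+\le s_C$. If $r\in S$, we have $\sum_C s_C=m(|S|-1)$, which gives the inequality in (2).

If $r\notin S$, let $W$ consist of $S$ and the Steiner nodes of all parts with $s_C>0$. The arcs entering $W$ are the first arcs of the parts with $s_C>0$ and source outside $S$. There are therefore at least $m$ such parts, and each has $|T(C)\cap S|-1\le s_C-1$. Since $\sum_C s_C=m|S|$, the inequality follows again.

Taking $S=\{w\}$ shows that the $m$ arcs entering $w$ lie in different parts, none with source $w$. Hence every part is a component, and equality holds for $S=T$. ∎

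## 3 An upper bound for half-integer points

We use the contraction procedure of Goemans, Olver, Rothvoß, and Zenklusen [GORZ12], with the witness sets of [BGRS13]. The difference is in the accounting. Their analysis charges an edge with $j$ witnesses the harmonic number $H_j$ times its fractional cost. We use the fact that buying a component also removes that component from the system. For $m=2$, this lowers the charge to $2j/(j+1)$.

A *splitting set* of an $m$-system is an edge set $K$ such that, after deleting $K$, every piece of every component contains exactly one terminal. An edge $f\in K$ joins two pieces, and we let $P_f$ be the path in its component between their terminals. The *witnesses* of an edge $e$ are the edges $f\in K$ with $e\in P_f$.

Suppose that a set $B\subseteq K$ is deleted and Steiner leaves are pruned repeatedly. Then $e$ survives exactly when one of its witnesses lies outside $B$.

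**Lemma 3** ([GORZ12, Theorem 2.2, Lemma 3.2, and Algorithm 1]). *Let $K$ be a splitting set of an $m$-system. For every component $Q$ there is a random set $B_Q\subseteq K$ with the following properties.*

*(a) After deleting $B_Q$, no remaining component contains two terminals of $Q$. Pruning and identifying the terminals of $Q$ gives an $m$-system with splitting set $K\setminus B_Q$.*

*(b) $\sum_Q \Pr[f\in B_Q]\ge m$ for every $f\in K$.*

The rounding procedure repeats the following step until one terminal is left: choose a component $Q$ uniformly at random, buy its edges, sample $B_Q$, and pass to the system in (a). The edges bought connect all the original terminals.

**Lemma 4.** *In a 2-system, an edge with $j$ witnesses is bought with probability at most $\varphi(j):=j/(j+1)$.*

*Proof.* We use induction on the number of terminals. Let the system have $N$ components, and let the edge lie in $C$. If $Q=C$, the edge is bought.

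If $Q\ne C$, let $i_Q$ be the number of its witnesses in $B_Q$. By induction and the concavity of $\varphi$, the edge is bought later with probability at most

$$\varphi(j-i_Q)\le\varphi(j)-\frac{i_Q}{j(j+1)}.$$

This includes the case $i_Q=j$, in which the edge is pruned.

The term $Q=C$ contributes at most 1 to the sum in Lemma 3(b). Hence $\sum_{Q\neq C}\mathbb E[i_Q]\ge j$, and the probability is at most

$$\frac1N\Big(1+(N-1)\varphi(j)-\frac1{j+1}\Big)=\varphi(j).\qquad ∎$$

**Theorem 2.** *If $x\geq 0$ is half-integer and satisfies (1), then $\mathrm{STP}(G)\le(4-4\ln2)\,c^\top x$. If no arc in the support of $x$ joins two Steiner nodes, then $\mathrm{STP}(G)\le\frac98\,c^\top x$, and the constant $\frac98$ is best possible.*

*Proof.* Lemmas 1 and 2 give a 2-system on $T'\supseteq T$ of total cost at most $2c^\top x$. Root each component at its source. By suppressing nodes with one child and inserting edges of cost zero, we may assume that every Steiner node has two children.

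As in [BGRS13], let each Steiner node independently mark one of its two child edges at random. The unmarked edges form a splitting set. An unmarked edge has one witness, and a marked edge has one more witness than its parent edge. So an edge has more than $j$ witnesses with probability at most $2^{-j}$. Since $\varphi$ is increasing, Lemma 4 bounds the expected cost by

$$2c^\top x\sum_{j\ge1}2^{-j}\frac{j}{j+1}=(4-4\ln 2)\,c^\top x.$$

In the second case, keep the components as they are. Each is a single edge, bought with probability at most $\frac12$, or a star with $s\ge2$ edges. Mark one edge of each star at random. The marked edge has $s-1$ witnesses, and the others have one. Each edge of the star is thus bought with probability at most

$$\frac{s-1}{s}\cdot\frac12+\frac1s\cdot\frac{s-1}s=\frac12\Big(1+\frac{s-2}{s^2}\Big)\le\frac9{16}.$$

For tightness, join the root to four Steiner nodes, and for each pair of them add a terminal adjacent to both. Use unit costs. The value $\frac12$ on the 16 arcs directed away from the root satisfies (1) and costs 8. A Steiner tree needs three Steiner nodes, hence 9 edges. ∎

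The last graph is a *combination network*. The bound $9/8$ was previously known for the cost advantage of network coding on such networks [MLL12].

## 4 Vertices with a larger gap by gluing

Fix a family of $g$ subsets of a $g$-element ground set, such that every set has $m\ge2$ elements, every element lies in $m$ sets, and the incidence matrix is nonsingular. Let $\tau$ be the least number of sets that cover all elements. Choose two elements, called the *entry* and the *exit*.

The *seed* is a digraph with a Steiner node for every set, a terminal for every element, and one more terminal, the *hub*. Its arcs go:

- from the entry to the $m$ sets containing it, and from these sets to the hub;
- from the hub to the other $g-m$ sets;
- from every set to each of its elements other than the entry.

Now take $N$ seeds. For $1\le i<N$, delete the exit of seed $i$ and the entry of seed $i+1$. Then add a perfect matching of arcs from the $m$ in-neighbours of that exit to the $m$ out-neighbours of that entry. The root is the entry of the first seed.

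Let $G_N$ be the metric closure of the resulting graph with unit costs. Let $x^N$ have value $1/m$ on the arcs just described and 0 elsewhere.

**Theorem 3.** *The point $x^N$ is a vertex of both $P_{BCR}$ and $P_{CM}$, and it is optimal over both for $G_N$. The hypergraphic relaxation has a solution of the same cost, and*

$$\frac{\mathrm{STP}(G_N)}{c^\top x^N}\ge\frac{N(g-1+\tau)+1}{N(g-1+g/m)+1}.$$

*Proof.* *Feasibility.* In a seed, the entry has $m$ arc-disjoint paths to the hub. It also has $m$ such paths to any other element $a$. Indeed, if $i$ sets contain both the entry and $a$, they give $i$ direct paths. The other $m-i$ sets containing the entry lead through the hub to the other $m-i$ sets containing $a$.

These paths use all arcs leaving the entry and all arcs entering their target, so they can be concatenated across the matchings. The glued digraph is therefore $m$-branching, and Lemma 2 gives the hypergraphic solution. Every Steiner node has outdegree $m\ge2$, so $x^N$ lies in both polytopes.

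*The ratio.* There are $N(g-1)+1$ terminals other than the root, and $Ng$ Steiner nodes. Summing inflows gives $c^\top x^N=N(g-1+g/m)+1$.

Taking the metric closure changes neither $\mathrm{STP}$ nor $\mathrm{opt}_{BCR}$ [BVG+24], so we argue in the unit-cost graph. For every seed and every element $a$, the sets containing $a$ separate two terminals:

- if $a$ was not deleted, they separate $a$ from the hub;
- if $a$ was deleted, they separate two consecutive hubs.

A Steiner tree thus contains a cover in each seed, and so has at least $N(g-1)+1+N\tau$ edges.

*Optimality.* Let $x'\ge0$ satisfy (1) in the unit-cost graph, and let $y_v$ be its inflow at $v$. Its cost is $\sum_v y_v$. We have $y_v\ge1$ at the terminals other than the root. By the separation property, $\sum_{v\ni a}y_v\ge1$ for each seed and each element $a$. Summing over $a$ shows that the Steiner nodes of a seed have total inflow at least $g/m$. Hence $c^\top x'\ge c^\top x^N$.

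*Extremality.* Suppose that $x^N$ is the midpoint of two feasible points, and let $x'$ be one of them. Then $x'$ is optimal and is supported on the arcs of $x^N$, so all the inequalities above are tight. Nonsingularity gives $y_v=1/m$ at every Steiner node.

For an arc $(v,w)$ entering a terminal, the node $v$ is a Steiner node, and (1) for $W=\{v,w\}$ gives $x'_{vw}\le y_v=1/m$. The $m$ arcs entering $w$ have total value 1, so equality holds. Thus $x'=x^N$. ∎

Table 1 lists three choices of the family.

| Family | $g$ | $m$ | $\tau$ | nodes | ratio | $N=1$ | $N\to\infty$ |
|---|---|---|---|---|---|---|---|
| pairs of a 3-set | 3 | 2 | 2 | $5N+2$ | $\frac{8N+2}{7N+2}$ | $10/9$ | $8/7$ |
| triples of a 4-set | 4 | 3 | 2 | $7N+2$ | $\frac{15N+3}{13N+3}$ | $9/8$ | $15/13$ |
| complements of Fano lines | 7 | 4 | 3 | $13N+2$ | $\frac{36N+4}{31N+4}$ | $8/7$ | $36/31$ |

*Table 1: Lower bounds given by Theorem 3.*

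The first row proves $\alpha_{1/2}\ge8/7$. The second contains a vertex on 9 nodes with gap above $10/9$. The third shows that the hypergraphic relaxation has gap at least $36/31$, and it already exceeds $8/7$ on 28 nodes.

**Observation 2.** The seeds themselves are known. The first two are combination networks, and the third is Skutella's graph with a different root. The recursion of [BGRS13] on Skutella's graph also tends to $36/31$, but it gives a bound for BCR and not for the hypergraphic relaxation. Gluing keeps every Steiner indegree equal to one, which is what Lemma 2 needs.

## 5 Beyond half-integer vertices

**Theorem 4.** $\alpha>2/1.6291>1.2276$.

We use the metric behind the instances of Vicari [Vic20], which builds on the simplex view of the dual of BCR in [CDV11]. Instead of exhibiting a fractional solution, we assume that the gap is small, pass to a limit of dual solutions, and reach a contradiction by integrating the limit against explicit vector fields.

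Throughout this section,

$$M:=0.6291,\qquad \mu:=M-\tfrac12=0.1291,$$

and **we assume for a contradiction that $\alpha\le 2/(1+M)$.**

### 5.1 The instances and their dual solutions

Write $|p|=\sum_ip_i$. Let $X_k=\{p\in\mathbb R_{\ge0}^{\{0,\dots,k\}}:|p|\ge1\}$, with distance $\frac12\|p-q\|_1$. Our instances are the finite subsets of $X_k$ containing the unit vectors $e_0,\dots,e_k$. These vectors are the terminals, and $e_0$ is the root. The following bound is essentially Vicari's.

**Lemma 5.** *Each of these instances has $\mathrm{STP}\ge k$.*

*Proof.* Split a minimal Steiner tree into components at its terminals. It suffices to show that a component $C$ with $j$ terminals costs at least $j-1$.

In a tree, a nonempty node set $Z$ has at least $\sum_{p\in Z}(\deg p-2)+2$ boundary edges. Apply this to $Z=\{p\in C:p_i>s\}$, integrate over $0<s<\max_{p\in C}p_i$, and sum over $i$. This gives

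$$2c(C)\ge\sum_{p\in C}(\deg p-2)\,|p|+2\sum_i\max_{p\in C}p_i.$$

Leaves have $|p|=1$ and inner nodes have $|p|\ge1$. Hence the first sum is at least $\sum_p(\deg p-2)=-2$. The second sum is at least $j$. ∎

Let $\Delta_d=\{p\in\mathbb R^d_{\ge0}:|p|=1\}$, with coordinates $1,\dots,d$. Appending zeros gives $\Delta_1\subset\Delta_2\subset\cdots$, and we let $\Delta$ be the union.

**Lemma 6.** *There are Lipschitz functions $D_1,D_2,\ldots$ on $\Delta$, which are permuted accordingly when the coordinates are permuted, such that*

$$(p_i+M-1)^+\le D_i(p)\le p_i. \tag{3}$$

*Moreover, for all $j\le d$ and almost every $p\in\Delta_d$,*

$$\sum_{i\le d,\ i\neq j}(e_i-e_j)\cdot\nabla D_i(p)\le1. \tag{4}$$

*Proof.* For one of our instances, take optimal dual multipliers $y_W\ge0$ for (1). Assign each set $W$ to a terminal it contains. For $1\le i\le k$, let $f_i(p)$ be the total multiplier of the sets that are assigned to $e_i$ and contain $p$. Dual feasibility gives

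$$f_i\ge0,\qquad f_i(e_0)=0,\qquad\sum_i\big(f_i(q)-f_i(p)\big)^+\le\tfrac12\|p-q\|_1. \tag{5}$$

By Lemma 5 and our assumption on $\alpha$, we have $\sum_if_i(e_i)=\mathrm{opt}_{BCR}\ge k(1+M)/2$.

These conditions are closed, and each value $f_i(p)$ lies in the interval $[0,\frac12\|p-e_0\|_1]$. By Tychonoff's theorem, they can be satisfied on all of $X_k$. They are also convex, so we may average over the permutations of $1,\dots,k$. The family is then symmetric, and $f_i(e_i)\ge(1+M)/2$ for each $i$.

Using compactness again as $k\to\infty$, we get an infinite symmetric family on $\bigcup_kX_k$ satisfying (5) and $f_i(e_i)\ge(1+M)/2$. If $p_i=0$, then infinitely many of the numbers $f_j(p)$ equal $f_i(p)$. Their sum is finite by (5), so $f_i(p)=0$.

Define $D_i(p)=(2f_i(p)-p_i)^+$ on $\Delta$. Then $D_i(e_i)\ge M$, and $D_i(p)=0$ whenever $p_i=0$.

Fix $p\in\Delta$, an index $j$, and $\varepsilon>0$, and put $q=p+\varepsilon e_j$. By (5),

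$$f_i(q)-f_i(q-\varepsilon e_i)\le\frac\varepsilon2\quad\text{if } p_i\ge\varepsilon,\qquad\qquad \sum_i\big(f_i(p)-f_i(q)\big)^+\le\frac\varepsilon2.$$

Combining these with $(a^+-b^+)^+\le(a-b)^+$ yields

$$\sum_{i\ne j,\ p_i\ge\varepsilon}\big(D_i(p)-D_i(p-\varepsilon e_i+\varepsilon e_j)\big)^+\le\varepsilon.$$

Letting $\varepsilon\to0$ gives (4) at all interior points of differentiability, hence almost everywhere by Rademacher's theorem.

The same inequality shows that moving mass $\varepsilon$ into coordinate $i$ raises $D_i$ by at most $\varepsilon$. Comparing $p$ with $e_i$, and with a point whose $i$-th coordinate is zero, gives (3). ∎

### 5.2 An integral inequality

Put $H=\sum_iD_i$, so that $0\le H\le1$. For $p\in\Delta_d$ write $v=\max_ip_i$, and let

$$\Omega_d=\{p\in\Delta_d: v\le M\}.$$

We integrate over $\Delta_d$ with Lebesgue measure in any $d-1$ of the coordinates, and likewise over slices where one coordinate is fixed. Divergences are taken within $\Delta_d$. The slice $p_1=v$ has measure $(1-v)^{d-2}/(d-2)!$, and the region $v\le\frac12$ has measure $(1-d\,2^{1-d})/(d-1)!$.

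**Definition 3 (Admissible field).** A map $F:\Omega_d\to\mathbb R^d_{\ge0}$ that commutes with coordinate permutations is *admissible* if:

(a) $\Omega_d$ is divided into finitely many polytopes, on each of which $F$ is smooth up to the boundary, and the normal component of $F$ is continuous across their common facets;

(b) $\sum_iF_i=U(v)$, where $U$ is continuous, nondecreasing, and constant for $v\le\frac12$;

(c) $F_i=0$ wherever $p_i>\frac12$.

Its *source* is $\sigma=\operatorname{div}(Ue_i-F)$, where $i$ is the index of the largest coordinate. Its *outflow* is the function $\gamma(p)=F_d(p,0)$ on $\Omega_{d-1}$.

**Lemma 7.** *Every admissible field with $d\ge3$ satisfies*

$$2\mu\,U(M)\frac{(1-M)^{d-2}}{(d-2)!}+\int_{\Omega_{d-1}}\gamma H-\frac1d\int_{\Omega_d}\sigma H+J\le\frac1d\int_{\Omega_d}U, \tag{6}$$

*where*

$$J:=\int_{\{p\in\Omega_d:\ p_1>1/2\}}U'(p_1)\,(H-D_1)\ \ge0.$$

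*Proof.* Consider the tangent fields $Y_i=Ue_i-F=\sum_jF_j(e_i-e_j)$. Multiplying (4) by $F_j$ and summing over $j$ gives $\sum_iY_i\cdot\nabla D_i\le U$.

Integrate this over $\Omega_d$ by parts. The interior facets cancel by (a) and the continuity of $U$. Three kinds of terms remain.

- On the facet $p_j=M$, the outward flux of $Y_i$ is $U(M)$ if $i=j$ and 0 otherwise. On this facet $D_j\ge2\mu$ by (3).
- On the facet $p_j=0$, the outward flux of $Y_i$ is $F_j$ for $i\ne j$, while $D_j=0$. This facet contributes $\int_{\Omega_{d-1}}\gamma H$.
- The volume term is $-\int\sum_iD_i\operatorname{div}Y_i$. If $p_1$ is the largest coordinate, then $\operatorname{div}Y_1=\sigma$. For $i\ne1$ we have $Y_i=Y_1+U(e_i-e_1)$, so $\operatorname{div}Y_i=\sigma-U'(p_1)$.

Using symmetry and dividing by $d$ gives (6). ∎

### 5.3 A sequence of admissible fields

We now choose one field for each $d$ so that the two middle terms of (6) telescope. Write $L=1-v$.

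**Lemma 8.** *There are admissible fields on $\Omega_d$, for all $d\ge3$, such that $\sigma_d=d\,\gamma_{d+1}$ for $d\geq 3$, $\sigma_d=2^{d-1}$ for $d\ge4$, and $\gamma_3=U_3(v)$. For $\frac12\le v\le M$, their totals are*

$$U_3=4L(1-L)-\tfrac85L\ln(2L),\qquad U_4=\tfrac85,\qquad U_d=\frac{2^{d-1}}{d-1}\Big(\frac{d-1}2-L\Big)\quad(d\ge5).$$

*Proof.* **The case $d\ge5$.** Put

$$F_i=\frac{2^{d-1}}{d-1}\Big(\frac12-p_i\Big)^+.$$

This field is continuous and admissible, with the stated total. It has $\sigma_d=2^{d-1}$ and $\gamma_d=2^{d-2}/(d-1)$. Thus $\sigma_d=d\gamma_{d+1}$, and $4\gamma_5=8$.

In the remaining two cases we define $F$ for $p_1\ge p_2\ge\cdots$ and extend it by symmetry. Continuity of the normal component across the wall $p_i=p_{i+1}$ then means that $F_i=F_{i+1}$ on it. We use the coordinates

$$a=p_1-p_2,\qquad b=p_2-p_3,\qquad h=p_3-p_4.$$

Wherever $U$ is constant,

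$$\sigma=\partial_a(F_2-F_1)+\partial_b(F_3-F_2)+\partial_h(F_4-F_3), \tag{7}$$

where $h$ and the last term are absent for $d=3$.

**The case $d=4$.** Here $4p_4=1-a-2b-3h$. Put $F=\frac85\Phi$, where

$$\Phi=\begin{cases}(q,\ q,\ q+b,\ 1-3q-b),\quad q=\frac43p_4,&\text{if } p_1+p_4\le\frac12,\\[4pt](0,\ q,\ q+b,\ 1-2q-b),\quad q=\frac13(1-2b-4h),&\text{if } p_1+p_4>\frac12.\end{cases}$$

In the first region $\Phi_4=a+b+3h$. In the second, $3q=4p_4+2(p_1+p_4)-1$ and $\Phi_4=q+b+4h$. Hence $\Phi\ge0$.

The two values of $q$ agree on $p_1+p_4=\frac12$. So $\Phi_1+\Phi_4=1-\Phi_2-\Phi_3$ is continuous across this interface.

The first region is $a\le h$. The wall $a=0$ lies in it, and there $\Phi_1=\Phi_2$. The wall $h=0$ lies in the closure of the second region, and there $\Phi_3=\Phi_4$. On the wall $b=0$, both formulas give $\Phi_2=\Phi_3$. Finally, points with $p_1>\frac12$ belong to the second region, so (c) holds.

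In both regions, (7) gives

$$\sigma_4=\tfrac85(0+1+4)=8=4\gamma_5.$$

Setting $p_4=0$, and using $b+2h=L$ in the second region, we find

$$3\gamma_4=\begin{cases}\frac{24}5(1-b),&v\le\frac12,\\[3pt] \frac85(1+4L-3b),&v>\frac12.\end{cases} \tag{8}$$

**The case $d=3$, $v\le\frac12$.** With $\omega=2-\frac85b$, put

$$F=\big((\tfrac12-p_1)\,\omega,\ \ (\tfrac12-p_2)\,\omega,\ \ 1-p_3\,\omega\big).$$

The entries are nonnegative and sum to $1=U_3(\frac12)$, and $F_1=0$ at $p_1=\frac12$. The differences

$$F_2-F_1=a\omega,\qquad F_3-F_2=1-(\tfrac12-b)\omega$$

vanish at $a=0$ and at $b=0$, respectively. By (7),

$$\sigma_3=2\omega+\tfrac85(\tfrac12-b)=\tfrac{24}5(1-b),$$

which agrees with (8).

**The case $d=3$, $v>\frac12$.** Write $U=U_3$ and $v=\frac12+s$, where $0\le s\le\mu<0.13$. In this range $\ln(1-2s)\ge-\frac52s$, by concavity and $\ln 0.74>-0.325$. Differentiating with respect to $v$ gives $U'=\frac85-8s+\frac85\ln(1-2s)$. Therefore

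$$0<\tfrac85-12s\le U'\le\tfrac85,\qquad\qquad U+LU'=\tfrac85L+4L^2. \tag{9}$$

For $0\le b\le L$, put

$$\Psi=\tfrac85\big((1+4L)b-\tfrac32b^2\big)-U'b,\qquad F=\Big(0,\ \frac{U-\Psi}2,\ \frac{U+\Psi}2\Big).$$

By (9), $\Psi$ increases in $b$ from $0$ at $b=0$ to $U$ at $b=L$. Hence $F\ge0$, the wall condition holds, and $\gamma_3=U$. The normal component $F_1$ vanishes on both sides of $p_1=\frac12$.

In the coordinates $(v,b)$, the field $Ue_1-F$ has components $(U,\Psi)$. So

$$\sigma_3=U'+\partial_b\Psi=\tfrac85(1+4L-3b),$$

which again agrees with (8). ∎

### 5.4 Proof of Theorem 4

Keep writing $U=U_3$. For $\frac12\le v\le M$, define

$$Z(v):=\sum_{d\ge3}U_d(v)\frac{L^{d-2}}{(d-2)!}=UL+\tfrac45L^2+\tfrac43L^3.$$

The closed form holds because the term for each $d\ge5$ equals $\frac{(2L)^{d-2}}{(d-2)!}-\frac{(2L)^{d-1}}{(d-1)!}$. We have $Z(\frac12)=\frac{13}{15}$, and (9) gives $Z'=-2U$.

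The regions $v\le\frac12$ contribute to the right-hand sides of (6) a total of

$$\Lambda:=\sum_{d\ge3}U_d(\tfrac12)\,\frac{1-d\,2^{1-d}}{d!}=\frac1{24}+\frac1{30}+\sum_{d\ge5}\frac{(d-2)(2^{d-1}-d)}{2(d-1)\,d!}.$$

The terms for $d=5,\dots,10$ are at most

$$0.034375,\quad0.014445,\quad0.004713,\quad0.001276,\quad0.000298,\quad0.000062.$$

The remaining terms sum to less than $\sum_{d\ge11}2^{d-2}/d!<0.000016$. Hence $\Lambda<0.1302$.

Now sum (6) over $d\ge3$. By Lemma 8, the terms with $\gamma$ and $\sigma$ telescope. The remainder $\frac1d\int\sigma_dH\le2^{d-1}/d!$ tends to zero. Discarding $J_d\ge0$ for $d\ge4$, we obtain

$$2\mu Z(M)+\int_{\Omega_2}UH+J_3\le\Lambda+\int_{1/2}^MZ(v)\,dv. \tag{10}$$

Put $I=\int_{1/2}^MU'(v)(M-v)^2\,dv$. We treat three terms of (10) in turn.

- On $\Omega_2$, (3) gives $H\ge2M-1=2\mu$. Hence
$$\int_{\Omega_2}UH\ge4\mu\int_{1/2}^MU\,dv=2\mu\big(\tfrac{13}{15}-Z(M)\big).$$
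- On the slice $p_1=v$ of $\Omega_3$, (3) shows that each of $D_2$ and $D_3$ has integral at least $\frac12(M-v)^2$. Hence $J_3\ge I$.
- Integrating by parts twice, with $Z'=-2U$ and $U(\frac12)=1$, gives
$$\int_{1/2}^MZ\,dv=\tfrac{13}{15}\mu-\mu^2-I.$$

Thus (10) implies $\frac{13}{15}\mu+\mu^2+2I\le\Lambda$. By (9),

$$I\ge\int_0^\mu\big(\tfrac85-12s\big)(\mu-s)^2\,ds=\tfrac8{15}\mu^3-\mu^4.$$

For $\mu=0.1291$, we conclude that

$$0.13029<\tfrac{13}{15}\mu+\mu^2+\tfrac{16}{15}\mu^3-2\mu^4\le\Lambda<0.1302,$$

a contradiction. ∎

Theorem 1 now follows from Theorem 2, the first row of Table 1, and Theorem 4.

## 6 Conclusion and future works

Half-integer vertices can have a gap well above the value $10/9$ found by enumeration, but they stay bounded away from the integrality gap of BCR. No search restricted to them can determine $\alpha$, however many nodes it allows. Small vertices remain useful as seeds, since gluing them improves the lower bound for the hypergraphic relaxation.

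The separation has three limits. Its margin is small, and we do not expect either bound to be tight. The proof of Theorem 4 uses compactness and gives no bound on the size of the instance. Finally, it concerns BCR only. Flow-balance constraints close the gap on Vicari's instances [Vic20], and whether half-integer vertices are the worst ones for $P_{CM}$ remains open.

We close with two conjectures. The first is that $\alpha_{1/2}=8/7$. The second is that no fixed denominator suffices: for every $m$, the worst ratio over points $x\in P_{BCR}$ with $mx$ integer is strictly smaller than $\alpha$.
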